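# Local Spectral Clustering Recovers All Density Clusters Exactly When the Bandwidth Is Below the Sample Spacing

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized PageRank (PPR) is the standard method for local spectral clustering. Existing statistical theory shows that it finds a connected component of a density upper level set (a density cluster) when that component is geometrically well conditioned, and that it can fail otherwise. We show that the failure is a matter of bandwidth. On the Gaussian kernel graph with bandwidth $h$ over $n$ samples in $\mathbb R^d$, $d\ge2$, sweep cuts of PPR are consistent for all density clusters of all uniformly continuous densities if and only if $nh^d\to0$. This reverses the usual bandwidth condition. When it holds, an explicit tuning that does not depend on the density recovers the whole cluster tree, with the teleportation parameter selecting the level.

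## 1. Introduction

Suppose that $\mathbf X=\{x_1,\dots,x_n\}$ are independent draws from a distribution $\mathbb P$ on $\mathbb R^d$, $d\ge2$, with density $f$. The *density clusters* at level $\lambda>0$ are the connected components of $\{f\ge\lambda\}$ (Hartigan, 1981). As $\lambda$ varies they form the *cluster tree*. We write $\mathcal C_\lambda(x)$ for the cluster containing $x$, and $\mathcal A[\mathbf X]=\mathcal A\cap\mathbf X$.

Spectral methods work instead with a random walk on the sample. We use the Gaussian kernel matrix $\mathbf A$, diagonal included, with entries
$$w_{xy}=\exp(-\|x-y\|^2/h^2),\qquad x,y\in\mathbf X,$$
where $h=h_n$. The degrees $D_x=\sum_yw_{xy}$ form the diagonal matrix $\mathbf D$. The transition matrix is $\mathbf W=\mathbf D^{-1}\mathbf A$, and $\mathrm{vol}(S)=\sum_{x\in S}D_x$.

The paper *Local Spectral Clustering of Density Upper Level Sets* (Anonymous), later expanded by Green et al. (2021), asks whether PPR can find density clusters. On a neighborhood graph, it proves that PPR succeeds when the normalized cut of the cluster is small relative to its inverse mixing time. The guarantee holds for a subset of the seeds, and the tuning depends on the unknown geometry. The paper closes by asking about other kernels, and about whether PPR can recover a density cut that differs from the conductance cut. Green et al. add an example in which PPR fails, which suggests that only geometrically compact clusters are within its reach.

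We prove that PPR can recover every density cluster, and we determine the bandwidths at which it does so.

### 1.1. Connectivity at the Sample Spacing

Put
$$N=n^{1/d},\qquad \beta=(Nh)^{-2}.$$
Neighboring samples are about $1/N$ apart, and $nh^d\to0$ is equivalent to $\beta\to\infty$. In this regime two other quantities take the place of mixing time and normalized cut.

**Internal connectivity: percolation radius.** Let $G(Y;r)$ be the graph joining points of $Y$ at distance at most $r$. Let $H_\mu$ be a Poisson process of intensity $\mu$ on $\mathbb R^d$, and let $\rho_c\in(0,\infty)$ be the critical intensity for $G(H_\mu;1)$ to have an infinite component. The critical radius at intensity $\lambda$ is
$$r_\lambda=(\rho_c/\lambda)^{1/d}.$$
Thus steps of length at most $r_\lambda/N$ percolate where $f>\lambda$, and do not where $f<\lambda$.

**External connectivity: passage time.** For $s>0$, let $T_s(x,y)$ be the minimum, over sequences $x=y_0,\dots,y_k=y$ of sample points, of
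$$\sum_{i=1}^k\big(N^2\|y_i-y_{i-1}\|^2-s^2\big)_+ .$$

### 1.2. PPR on a Gaussian Kernel Graph

The PPR vector with seed $v\in\mathbf X$ and teleportation parameter $\alpha\in(0,1)$ solves
$$p_v=\alpha e_v+(1-\alpha)p_v\mathbf W. \tag{1}$$
Its *sweep cuts* are the sets $\{x:p_v(x)>t\}$. We write $\kappa=\alpha/(1-\alpha)$ throughout.

> **Algorithm 1** PPR on a Gaussian Kernel Graph
>
> **Input:** data $\mathbf X$, bandwidth $h$, level $\lambda$, seed $v$.
>
> 1. Choose $\alpha$ so that $\kappa=\exp(-\beta r_\lambda^2)$.
> 2. Compute $p_v$ from (1).
> 3. Return $\widehat C_\lambda(v)=\{x:p_v(x)>\alpha e^{-\tau}\}$, where $\tau=1/h+\beta\log^5n$.

### 1.3. Summary of Results

We abbreviate "with probability tending to one" to w.h.p.

**Definition 1** (Universal consistency). *A bandwidth sequence is universally consistent if the following holds for every uniformly continuous density and every two distinct clusters $\mathcal C,\mathcal C'$ at a common level. For some deterministic sequence $\alpha_n$, w.h.p. every seed $v\in\mathcal C[\mathbf X]$ has a sweep cut that contains $\mathcal C[\mathbf X]$ and is disjoint from $\mathcal C'[\mathbf X]$.*

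1. In Section 2, assuming $nh^d\to0$, we bound the PPR vector from above outside a cluster (Theorem 1) and from below inside it (Theorem 2).
2. In Section 3 we deduce that Algorithm 1 recovers the cluster tree, simultaneously over levels and seeds (Theorem 3). For a narrower range of bandwidths and a smaller $\alpha$, the PPR vector itself converges to the uniform distribution on the cluster (Theorem 4).
3. In Section 4 we show that larger bandwidths fail, however $\alpha$ and the sweep threshold are chosen (Theorem 5). Hence **a bandwidth sequence is universally consistent if and only if $nh^d\to0$** (Corollary 1).

All proofs are in the appendix.

### 1.4. Related Work

Worst-case guarantees for PPR are stated in terms of conductance (Andersen et al., 2006; Zhu et al., 2013), and Green et al. (2021) build on them. Continuum limits of spectral clustering take $h$ fixed or $nh^d\to\infty$ (von Luxburg et al., 2008; García Trillos & Slepčev, 2018). Hashemian (2026) matches a diffusion hierarchy to the cluster tree, assuming that the walk mixes in each cluster before leaving it. Pelletier & Pudlo (2011) and Hofmeyr (2018) recover level sets spectrally after discarding points by means of a density estimate. We use neither a mixing assumption nor a density estimate.

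Hartigan (1981) and Penrose (1995) used percolation to analyze single linkage, which for $d\ge2$ separates only a fraction of each cluster. Chaudhuri & Dasgupta (2010) obtain full consistency by adding a nearest-neighbor density filter.

Several of our tools come from other fields. The principle that a percolation threshold governs networks with widely varying conductances is due to Ambegaokar et al. (1971); see Faggionato (2023) for rigorous results. Our upper bound uses the weighted energy method of Agmon (1982), which Andres & Prévost (2021) and David et al. (2023) also combine with first-passage percolation. Linear growth of subcritical passage times goes back to Kesten (1986), and to Gouéré & Théret (2017) in the continuum. Our lower bound starts from the logarithmic energy estimate of Moser (1961).

## 2. Pointwise Bounds on the PPR Vector

### 2.1. Conditions

In Sections 2 and 3 we assume only the following.

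(A1) *Continuity:* $f$ is uniformly continuous.

(A2) *Small bandwidth:* $nh^d\to0$, at any rate.

By (A1), $f$ is bounded and its upper level sets at positive levels are compact.

### 2.2. Upper Bound Outside a Cluster

**Theorem 1.** *Assume (A1) and (A2), and fix $0<\epsilon<\lambda$. There are $s>r_\lambda$ and $C,c>0$ such that w.h.p. the following holds. If $0<\theta\le\beta/2$ and $\kappa\ge C\theta^2\beta^{d/2}e^{-\beta s^2}$, then*
$$p_v(x)\le\sqrt{2n}\,e^{-c\theta N}$$
*for all $v,x\in\mathbf X$ with $f(v)\ge\lambda$ and $x\notin\mathcal C_{\lambda-\epsilon}(v)$.*

*Remark 1.* The proof shows that $p_v$ decays exponentially in $T_s(v,\cdot)$, and that leaving the cluster takes passage time of order $N$. For Algorithm 1 we may take $\theta=\beta/2$.

### 2.3. Lower Bound Inside a Cluster

**Theorem 2.** *Assume (A1) and (A2), fix $\lambda,\epsilon>0$, and let $\kappa=\exp(-\beta r_\lambda^2)$. Then*
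$$\max_{v,x}\ \log\frac{D_x}{p_v(x)}=O_P\big(N\log^{2d}\beta+\beta\log^4n\big),$$
*where the maximum is over $v,x\in\mathbf X$ with $f(v)\ge\lambda+\epsilon$ and $x\in\mathcal C_{\lambda+\epsilon}(v)$.*

*Remark 2.* The bound is $o(\beta N)$ however slowly $\beta$ grows, and it covers even the most isolated points of the cluster. Such points defeat single linkage, which judges a path by its longest step. PPR effectively adds up the costs of long steps. Reaching an isolated point then costs a power of $\log n$, while crossing a valley costs order $N$.

## 3. Consistent Cluster Estimation

### 3.1. Recovery of the Cluster Tree

**Theorem 3.** *Assume (A1) and (A2), and fix $\epsilon>0$. Then w.h.p., for all $\lambda>\epsilon$ and all seeds $v\in\mathbf X$ with $f(v)\ge\lambda+\epsilon$,*
$$\mathcal C_{\lambda+\epsilon}(v)[\mathbf X]\ \subseteq\ \widehat C_\lambda(v)\ \subseteq\ \mathcal C_{\lambda-\epsilon}(v)[\mathbf X]. \tag{2}$$
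*In particular, the bandwidth sequence is universally consistent.*

*Remark 3.* The same proof applies to degree-normalized sweep cuts, which threshold $p_v(x)/D_x$. The constant $\rho_c$ only labels the levels: the family of outputs obtained by varying $\alpha$ does not depend on it.

### 3.2. Convergence of the PPR Vector

Algorithm 1 uses a very small threshold. Conventional thresholds, of order $1/n$, suffice if a vanishing fraction of errors is allowed.

**Theorem 4.** *Assume (A1) and $\log\log n\ll\beta\ll\log n$. Fix $x_0$ and $0<\lambda<f(x_0)$ such that $t\mapsto\mathbb P(\mathcal C_t(x_0))$ is continuous at $\lambda$. Let $\mathcal C=\mathcal C_\lambda(x_0)$ and $\kappa=N^{-2}\exp(-\beta r_\lambda^2)$. Then*
$$\frac1{|\mathcal C[\mathbf X]|}\sum_{v\in\mathcal C[\mathbf X]}\big\|p_v-\mathrm{Unif}(\mathcal C[\mathbf X])\big\|_1\to0\quad\text{in probability.}$$

*Remark 4.* The continuity condition excludes only countably many levels. For all but a vanishing fraction of seeds, every sweep cut at a threshold $b/|\mathcal C[\mathbf X]|$ with $b\in(\frac3{10},\frac12)$ differs from $\mathcal C[\mathbf X]$ in $o(n)$ points. This includes the one of least normalized cut, which is the selection rule of Anonymous. Here $\alpha=n^{-2/d-o(1)}$.

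## 4. Failure at Larger Bandwidths

**Theorem 5.** *Suppose $h\to0$ and $\liminf nh^d>0$, and let $\delta>0$. There is a smooth, compactly supported density with exactly two clusters $\mathcal C,\mathcal C'$ at some level, each of mass at least $c(d)>0$, with the following property. For every deterministic sequence $\alpha_n\in(0,1)$ and all large $n$, with probability at least $1-\delta$, at most $\delta n$ seeds have a sweep cut, degree-normalized or not, that contains $\mathcal C[\mathbf X]$ and is disjoint from $\mathcal C'[\mathbf X]$.*

**Corollary 1.** *A bandwidth sequence is universally consistent if and only if $nh^d\to0$.*

*Remark 5.* The clusters in Theorem 5 are two parallel dumbbells. At the population level, the cut of small conductance passes through the two handles and halves both clusters. By Theorem 3, PPR with a small bandwidth recovers the dumbbells nevertheless. On the Gaussian graph, this answers the closing question of Anonymous affirmatively.

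## 5. Discussion

The geometric conditions in earlier analyses of PPR reflect the scale at which the graph is built. Below the sample spacing, the cost of moving through a region depends exponentially on its density, and this outweighs any fixed feature of its shape.

Our results have limitations. They give no rate for $\epsilon$; obtaining one by our method would require near-critical percolation estimates. Algorithm 1 needs the small entries of $p_v$ to relative accuracy, and we make no claim about its running time. The proofs use the diagonal of the kernel matrix, and we have not treated the graph without loops. Finally, the tails of the kernel matter: a neighborhood graph at these scales has isolated vertices inside every cluster of positive mass.

## Appendix: Proofs

### A.1. Preliminaries

Constants $C,c>0$ may change from line to line. They never depend on $n$, $\alpha$ or the seed.

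For an edge $e=\{x,y\}$ write $|e|=\|x-y\|$ and $\nabla_eg=g(x)-g(y)$. Put $\mathbf L=\mathbf D-\mathbf A$ and
$$\mathcal E(g,g')=\langle g,\mathbf Lg'\rangle=\sum_ew_e\nabla_eg\,\nabla_eg',\qquad \mathcal E(g)=\mathcal E(g,g).$$
By (1), the function $u_v(x)=p_v(x)/D_x$ solves $(\mathbf L+\kappa\mathbf D)u_v=\kappa e_v$. For nonempty $S\subseteq\mathbf X$, the function $U_S=\sum_{v\in S}D_vu_v$ therefore satisfies
$$(\mathbf L+\kappa\mathbf D)U_S=\kappa\mathbf D1_S,\qquad U_S=\alpha\sum_{j\ge0}(1-\alpha)^j\mathbf W^j1_S\in(0,1]. \tag{3}$$

If $Y\subseteq\mathbf X$ has diameter at most $h$, then $D_y\ge|Y|/3$ for $y\in Y$. Hence
$$\sum_{y\in Y}1/D_y\le3. \tag{4}$$

**Lemma 1.** *Let $u=U_S$.*

*(a) There are $b_e\ge0$ with $\sum_eb_e\le\mathrm{vol}(\mathbf X)$ and*
$$|\nabla_e\log u|\le\min\big\{(\kappa b_e/w_e)^{1/2},\ \log(2+\kappa b_e/w_e)\big\}.$$

*(b) Suppose $\psi\le0$ on $S$ and, for all $x$,*
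$$\sum_y\frac{w_{xy}}{D_y}\big(\cosh(\psi(x)-\psi(y))-1\big)\le\frac\kappa2.$$
*Then $\sum_xD_xu(x)^2e^{2\psi(x)}\le2\,\mathrm{vol}(S)$.*

*Proof.* (a) For $e=\{x,y\}$ let $b_e=w_e(\nabla_eu)^2/(\kappa u(x)u(y))$. Pairing (3) with $1/u$ gives $-\kappa\sum_eb_e+\kappa\,\mathrm{vol}(\mathbf X)\ge0$. The ratio $\rho=\exp|\nabla_e\log u|$ satisfies $\rho+1/\rho-2=\kappa b_e/w_e$. The left side is at least $\log^2\rho$ and at least $\rho-2$.

(b) Let $g=e^\psi u$ and $J_{xy}=w_{xy}(\cosh(\psi(x)-\psi(y))-1)$. Pairing (3) with $e^{2\psi}u$ gives
$$\mathcal E(g)-\sum_{x,y}J_{xy}g(x)g(y)+\kappa\sum_xD_xg(x)^2\le\kappa\,\mathrm{vol}(S).$$
Since $2g(x)g(y)\le g(x)^2D_x/D_y+g(y)^2D_y/D_x$, the double sum is at most $\frac\kappa2\sum_xD_xg(x)^2$. ∎

**Percolation.** A *cell* is a cube of side $\ell$, and its *block* is the concentric cube of side $3\ell$. Call a component *large* if its Euclidean diameter is at least $\ell/2$. We use two published facts, for fixed $\mu,r$ and $\ell\to\infty$.

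- **(P1)** If $r<r_\mu$, the probability that $G(H_\mu\cap\text{block};r)$ has a large component tends to zero. This follows from the exponential tail of subcritical component sizes (Penrose, 2003, Lemma 10.2).
- **(P2)** If $r>r_\mu$, then with probability at least $1-Ce^{-c\ell}$, the graph $G(H_\mu\cap\text{cell};r)$ has a large component and $G(H_\mu\cap\text{block};r)$ has exactly one (Penrose & Pisztora, 1996; Penrose, 2003, Proposition 10.13). We then call the cell *good*.

**Grid inequalities.** For $F$ on $\{1,\dots,m\}^d$, let $\bar F$ be its mean, and let $|\nabla F|(z)$ be the largest $|F(z)-F(z')|$ over neighbors $z'$. Let $\|\cdot\|_q$ be the $L^q$ norm for the uniform probability measure on the grid. The Poincaré and Morrey inequalities state that
$$\|F-\bar F\|_q\le Cm\|\nabla F\|_q\quad(q\ge1),\qquad \|F-\bar F\|_\infty\le Cm\|\nabla F\|_q\quad(q>d). \tag{5}$$

**Conventions for A.2–A.5.** In these sections we dilate the sample and all subsets of $\mathbb R^d$ by $N$, so that $w_e=e^{-\beta|e|^2}$. Values of $f$ refer to the undilated points. Since $\mathbb E\sum_x(D_x-1)\le Cn^2h^d$,
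$$\sum_x(D_x-1)=o_P(n),\qquad\text{so w.h.p. }\ \mathrm{vol}(\mathbf X)\le2n. \tag{6}$$
If $\sup_Vf<\mu$, we can couple the sample with $H_\mu$ so that $V[\mathbf X]\subseteq H_\mu$ w.h.p. If $\inf_Vf>\mu$, we can couple so that $H_\mu\cap V\subseteq\mathbf X$ w.h.p. To see this, compare $\mathbf X$ with a sample whose size is Poisson with mean $(1\pm\eta)n$, for small $\eta$, and then add or delete independent points.

### A.2. Proof of Theorem 1

Let $V=\{\lambda-\epsilon\le f\le\lambda-\epsilon/2\}$ and $\mu=\lambda-\epsilon/4$. Fix $r_\lambda<s<s'<r_\mu$, and work on the event $V[\mathbf X]\subseteq H_\mu$.

**Step 1: w.h.p. $T_s(v,x)\ge cN$ for all $v,x$ in the statement.** Tile space by cells of a fixed side $\ell\ge4s'$. Call a cell *open* if $G(H_\mu\cap\text{block};s')$ has a large component, and let $q$ be the probability of this event.

Cells whose indices are congruent modulo 3 are independent. Consider sequences of $k$ distinct cells in which the first meets $V$ and consecutive cells touch. The probability that some such sequence has at least $k/2$ open cells is at most
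$$Cn\,(2\cdot3^d)^k\,q^{k/(2\cdot3^d)}.$$
By (P1) we can fix $\ell$ so that this tends to zero whenever $k\asymp N$.

Take any sequence of sample points from $v$ to $x$, and join consecutive points by segments. The resulting curve must leave $\{f\ge\lambda-\epsilon\}$. It therefore has a subarc $\gamma\subseteq V$ along which $f$ passes from $\lambda-\epsilon/2$ to $\lambda-\epsilon$. By uniform continuity, $\gamma$ has diameter at least $cN$. So $\gamma$ meets every cell of a sequence as above with $k=\lceil c'N\rceil$, and at least $k/2$ of these cells are not open.

For each such cell, $\gamma$ has a subarc inside the block that joins the cell to the boundary of the block. Call a segment *long* if its length exceeds $s'$. Long segments contribute length more than $s'$ to this subarc. Otherwise, deleting the incomplete segments at its two ends would leave a path in $G(H_\mu\cap\text{block};s')$ of diameter at least $\ell-2s'\ge\ell/2$.

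Each point lies in at most $4^d$ blocks, so the long segments have total length at least $cN$. A long segment of length $t$ costs $t^2-s^2\ge(s'-s)t$. This completes Step 1.

**Step 2: decay in the passage time.** Let $\psi=\theta T_s(v,\cdot)$ and $t_e=(|e|^2-s^2)_+$, so that $|\nabla_e\psi|\le\theta t_e$. Using $\cosh t-1\le t^2e^t$ for $t\ge0$, together with $\theta\le\beta/2$ and $\beta\ge1$, we get
$$w_e(\cosh\nabla_e\psi-1)\le\theta^2e^{-\beta s^2}t_e^2e^{-\beta t_e/2}\le C\theta^2e^{-\beta s^2}e^{-t_e/4}.$$
The dilated bandwidth is $\beta^{-1/2}$. By (4), the sum of $1/D_y$ over a unit cube is at most $C\beta^{d/2}$. Summing over unit cubes bounds the left side of the hypothesis of Lemma 1(b) by $C\theta^2\beta^{d/2}e^{-\beta s^2}$.

The lemma thus applies with $S=\{v\}$. It gives
$$p_v(x)^2\le2(D_x/D_v)e^{-2\psi(x)}\le2n\,e^{-2\psi(x)},$$
and Step 1 finishes the proof. ∎

### A.3. Proof of Theorem 2

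Cover $\{f\ge\lambda+\epsilon\}$ by finitely many open cubes, chosen before dilation, such that $f\ge\lambda+\epsilon/2$ on their doubles. Let $\mu=\lambda+\epsilon/4$ and fix $r_\mu<r<r_\lambda$. W.h.p. all points of $H_\mu$ in the doubled cubes are sample points.

Let $\varphi=\log u_v$. By Lemma 1(a), the choice of $\kappa$, and (6),
$$|\nabla_e\varphi|\le\beta(|e|^2-r_\lambda^2)_++\log(2+b_e),\qquad\sum_eb_e\le2n. \tag{7}$$
We bound the oscillation of $\varphi$ on one cube $Q$ of the cover. The argument uses only (7), so it is uniform in $v$.

**Coarse graining.** Cover $Q$ by an array of $m^d$ cells of side $\ell=\log^2\min(\beta,n)$, where $m\asymp N/\ell$. Let $o_z$ be the center of cell $z$, and let $\Delta_z=\mathrm{dist}(o_z,H_\mu)$. The variables $\Delta_z$ have a common law with all moments finite, and $\max_z\Delta_z\le\log n$ w.h.p.

If cell $z$ is good, let $x_z$ be a point of a large component within it. Otherwise let $x_z$ be the point of $H_\mu$ nearest to $o_z$. Define
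$$F(z)=\varphi(x_z),\qquad B_z=\sum_eb_e\big(1+\mathrm{dist}(e,o_z)/\ell\big)^{-d-1},$$
where the distance is to the nearer endpoint of $e$. Then $\sum_zB_z\le Cn$, so $\|B\|_1\le C\ell^d$. With $q=d+1$ it follows that
$$\|\log(2+B)\|_q\le C(2+\|B\|_1)^{1/q}\le C\ell.$$

**Neighboring cells.** Suppose $z,z'$ are neighbors and both are good. Then $x_z$ and $x_{z'}$ lie in the unique large component of the block of $z$. A shortest path between them in that component has at most $C\ell^d$ edges, because its nonconsecutive vertices are more than $r$ apart. Each of these edges has $|e|\le r<r_\lambda$ and $b_e\le CB_z$.

If either cell is not good, we use the direct edge from $x_z$ to $x_{z'}$. It has $|e|\le C(\ell+\Delta_z)$ and $b_e\le C(1+\Delta_z)^{d+1}B_z$.

In both cases (7) gives
$$|\nabla F|(z)\le C\ell^d\log(2+B_z)+CY_z,$$
where $Y_z=\beta(\ell+\Delta_z)^2\,1\{z\text{ or a neighbor is not good}\}$.

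If $\beta\le n$, then (P2) and Cauchy–Schwarz give $\mathbb E\|Y\|_q^q\le C\beta^q\ell^{2q}e^{-c\ell}\le C$. If $\beta>n$, then w.h.p. all cells are good and $Y=0$. Hence $\|\nabla F\|_q=O_P(\ell^{d+1})$. By Morrey's inequality, the oscillation of $F$ is $O_P(N\ell^d)$.

**All sample points.** Each $x\in Q[\mathbf X]$ is within $C\log^2n$ of some $x_z$. Applying (7) to that edge gives $|\varphi(x)-F(z)|\le C\beta\log^4n$. The oscillation of $\varphi$ on $Q[\mathbf X]$ is therefore $O_P(N\log^{2d}\beta+\beta\log^4n)$.

If $x\in\mathcal C_{\lambda+\epsilon}(v)$, connectedness gives a chain of overlapping cubes of the cover from $v$ to $x$. W.h.p. every overlap contains a sample point, so the same bound holds for $|\varphi(x)-\varphi(v)|$. Finally, $u_v(v)\ge\alpha/n$, so $-\varphi(v)\le C\beta+\log n$. ∎

### A.4. Proof of Theorem 3

First fix $\lambda$. Since $\tau=\sqrt\beta N+\beta\log^5n$, Theorem 2 gives $p_v\ge u_v>e^{-\tau}$ on $\mathcal C_{\lambda+\epsilon}(v)[\mathbf X]$ w.h.p. Theorem 1 applies with $\theta=\beta/2$ for large $n$, because $s>r_\lambda$. Since $\tau+\log(n/\alpha)=o(\beta N)$, it gives $p_v<\alpha e^{-\tau}$ outside $\mathcal C_{\lambda-\epsilon}(v)$. This proves (2) for fixed $\lambda$ and all seeds.

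The vector $p_v/\alpha=\sum_j(1-\alpha)^je_v\mathbf W^j$ decreases in $\alpha$, and $\alpha$ increases in $\lambda$. So $\widehat C_\lambda(v)$ decreases in $\lambda$. Apply the fixed-level statement, with tolerance $\epsilon/4$, at the finitely many multiples of $\epsilon/4$ in $[\epsilon,\sup f]$. Monotonicity then gives (2) for all $\lambda$.

Now let $\mathcal C\ne\mathcal C'$ be clusters at level $\lambda_0$, and let $x_0\in\mathcal C$. The sets $\mathcal C_t(x_0)$, $0<t<\lambda_0$, are nested, compact and connected. Their intersection is therefore connected, and so it equals $\mathcal C$. Hence some $\mathcal C_t(x_0)$ omits a point of $\mathcal C'$, and thus all of $\mathcal C'$. Apply (2) with $\lambda+\epsilon=\lambda_0$ and $\lambda-\epsilon=t$. ∎

### A.5. Proof of Theorem 4

Write $\mathcal C_t=\mathcal C_t(x_0)$ and fix a small $\epsilon$. Use the construction of A.3, now with $\ell=\log^2n$. W.h.p. every cell is good and contains at most $C\ell^d$ sample points.

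Choose $a_n\to\infty$ with $\beta a_n^2=o(\log n)$. Let $\Omega$ be the set of sample points within distance $a_n$ of an infinite component of $G(H_\mu;r)$. By stationarity, only $o_P(n)$ of the unit lattice cubes meeting the cover are not entirely within this distance. The squared sample counts of all unit cubes meeting the cover sum to $O_P(n)$. By Cauchy–Schwarz, $\Omega$ contains all but $o_P(n)$ of the sample points in the cover.

A point of $\Omega$ in cell $z$ is joined to $x_z$, inside the block, by at most $C\ell^d$ edges of length at most $a_n$. Indeed, the nearby infinite component contains a large component of the block, and there is only one. Apply Cauchy–Schwarz along these paths and along the paths of A.3, and then apply (5) with $q=2$. For every $g$ and every cube $Q$ of the cover, this gives
$$\min_{b\in\mathbb R}\sum_{x\in\Omega\cap Q}(g(x)-b)^2\le C\ell^{2d}\big(e^{\beta a_n^2}+N^2e^{\beta r^2}\big)\mathcal E(g)=o\Big(\frac1{\kappa\log n}\Big)\mathcal E(g). \tag{8}$$
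The last step uses $r<r_\lambda$ and both bounds on $\beta$.

Pair the equation for $u_v$ with $\log u_v$. Since $u_v(v)\le1$, Jensen's inequality gives
$$4\,\mathcal E(\sqrt{u_v})\le\mathcal E(u_v,\log u_v)\le\kappa\sum_xp_v(x)\log\frac1{u_v(x)}\le\kappa\log\mathrm{vol}(\mathbf X).$$
So for $g=\sqrt{u_v}$, the left side of (8) is $o(1)$, uniformly in $v$.

Overlapping cubes share at least $cn$ points of $\Omega$, so their optimal constants $b$ differ by $o(n^{-1/2})$. Put $\Omega'=\Omega\cap\mathcal C_{\lambda+\epsilon}$. Chaining the cubes yields a number $b_v$ with $\sum_{\Omega'}(\sqrt{u_v}-b_v)^2=o(1)$. Since $\sum u_v\le1$, Cauchy–Schwarz gives $\sum_{\Omega'}|u_v-b_v^2|=o(1)$. Therefore
$$\|p_v-b_v^21_{\Omega'}\|_1\le o(1)+\sum_xp_v(x)(1-1/D_x)+p_v(\mathbf X\setminus\Omega').$$

Theorem 1 applies with $\theta=N^{-1}\log^2n$, since $\beta\gg\log\log n$. It shows that every seed in $\mathcal C_{\lambda+\epsilon}$ puts mass $o(1)$ outside $\mathcal C_{\lambda-\epsilon}$. Stationarity gives $\sum_vp_v(x)\le\sum_vD_vp_v(x)=D_x$. Combining these facts with (6),
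$$\frac1n\sum_{v\in\mathcal C_{\lambda+\epsilon}[\mathbf X]}\|p_v-b_v^21_{\Omega'}\|_1\le\gamma_\epsilon+o_P(1),\qquad\gamma_\epsilon=\mathbb P(\mathcal C_{\lambda-\epsilon}\setminus\mathcal C_{\lambda+\epsilon}).$$

Because $p_v$ has total mass one, replacing $b_v^21_{\Omega'}$ by $\mathrm{Unif}(\Omega')$ at most doubles each term. Replacing $\Omega'$ by $\mathcal C[\mathbf X]$, and including the remaining seeds, adds $O(\gamma_\epsilon)+o_P(1)$. Finally, $\mathbb P(\mathcal C)>0$ and $\gamma_\epsilon\to0$ as $\epsilon\to0$. ∎

### A.6. Proof of Theorem 5

We return to the original coordinates. We first prove a Poincaré inequality that holds even when the average degree is bounded. Define
$$\bar{\mathcal E}_\sigma(g)=\frac1{n^2\sigma^{d+2}}\sum_e\exp(-|e|^2/\sigma^2)\,(\nabla_eg)^2.$$

**Lemma 2.** *Let $Q$ be a unit cube on which $1/11\le f\le3$, and let $\delta>0$. There are $M$ and $C$, depending only on $d$ and $\delta$, with the following property. If $\sigma\le1$, $n\sigma^d\ge M$ and $n$ is large, then with probability at least $1-\delta$, for all $g$,*
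$$\min_{b\in\mathbb R}\frac1n\sum_{x\in Q[\mathbf X]}|g(x)-b|\le C\,\bar{\mathcal E}_\sigma(g)^{1/2}.$$

*Proof.* Let $k=n\sigma^d$, $m=\lceil1/\sigma\rceil$ and $j=\lceil c_0k\rceil$, where $c_0=c_0(d)$ is small. Divide $Q$ into $m^d$ equal cells, with centers $o_z$ and sample counts $n_z$. Let $A_z$ consist of the $j$ sample points nearest to $o_z$. Let $Z_z$ be the least number at least $\sqrt d$ such that $A_z$ lies within distance $Z_z\sigma$ of $o_z$.

Work on the event that $Q$ contains at least $j$ sample points, which holds w.h.p. Then $Z_z\le\sqrt d/\sigma$. For $\sqrt d\le y\le\sqrt d/\sigma$, Chernoff's bound gives
$$\Pr(Z_z>y)\le e^{-cky^d}\le e^{-cMy^2}.$$
For large $M$, the variable $\xi_z=\exp(23Z_z^2)$ thus has bounded sixth moment on this event. Also, $n_z/k$ has bounded third moment.

Let $F(z)$ be the mean of $g$ over $A_z$, and put
$$E_z=\sum_{x,y}\exp\Big(-\frac{\|x-y\|^2+\|x-o_z\|^2}{\sigma^2}\Big)(g(x)-g(y))^2.$$
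Then $\sum_zE_z\le Cn^2\sigma^{d+2}\bar{\mathcal E}_\sigma(g)$. Cell $z$, the set $A_z$, and the sets $A_{z'}$ for neighbors $z'$ all lie within $3Z_z\sigma$ of $o_z$. By Cauchy–Schwarz,
$$|\nabla F|(z)\le\frac{\xi_z\sqrt{E_z}}j,\qquad\sum_{x\in\text{cell }z}|g(x)-F(z)|\le\sqrt{n_z/j}\ \xi_z\sqrt{E_z}.$$
Hölder's inequality and (5) with $q=3/2$ now give
$$\frac1n\sum_{Q[\mathbf X]}|g-\bar F|\le C\big(1+\|n_z/k\|_3\big)\,\|\xi\|_6\cdot\frac mk\|\sqrt E\|_2.$$
The last factor satisfies $\frac mk\|\sqrt E\|_2\le C\bar{\mathcal E}_\sigma(g)^{1/2}$. The other random factors do not depend on $g$, and Markov's inequality bounds them. ∎

**The density.** Let $Q_\pm$ be the unit cubes centered at $(\pm R,0,\dots,0)$, where $R\ge2$. Take a smooth, compactly supported function $0\le\tilde f\le5$, even in the first coordinate, with these properties:

- $\tilde f\ge1$ on both cubes, and its integral outside them is at most $\eta\le1$.
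- $\{\tilde f\ge2\}$ has two components $\mathcal C,\mathcal C'$. Each consists of one piece in each cube, joined by a thin tube.
- Each cube contains a ball of radius $1/10$ in $\mathcal C$ on which $\tilde f=3$, and one in $\mathcal C'$ on which $\tilde f=5$.

Let $f=\tilde f/\int\tilde f$. Then $f\le3$ everywhere and $f\ge1/11$ on the cubes. In the rest of this proof, constants depend only on $d$ and $\delta$. We choose $R$ and $\eta$ last, and then take $n$ large.

Shrinking a density is equivalent to enlarging $h$. We may therefore assume that $k:=nh^d\ge M$ for a large constant $M$. Put
$$\Lambda=\log(1+\kappa),\qquad\Gamma=\sqrt\Lambda/h,\qquad\sigma=h\sqrt\Lambda,$$
and let $\chi(x)$ be the first coordinate of $x$ truncated to $[0,1]$.

**The good event.** Call a sample point in $Q_\pm$ *regular* if $D_x$ is within $10\%$ of $\pi^{d/2}kf(x)$. By Chebyshev's inequality, a given point is irregular with probability at most $C(d)/M$ for large $n$. By Markov's inequality and Lemma 2, the following hold together with probability at least $1-\delta$.

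1. $\mathrm{vol}(\mathbf X)\le Cnk$, and at most $2\eta n$ points lie outside the cubes.
2. At most $\delta n/8$ points of the cubes are irregular, and each of the four balls contains at least $cn$ regular points.
3. $\bar{\mathcal E}_h(\chi)\le C\eta$. Here only edges with an endpoint outside the cubes, or joining the two cubes, contribute.
4. The inequality of Lemma 2 holds on both cubes at scale $h$.
5. If $1<\Lambda\le h^{-2}$, it also holds at scale $\sigma$, and $\sum_e(1+|e|^4/\sigma^4)\exp(-|e|^2/\sigma^2)\le Cn^2\sigma^d$.

Call a seed *successful* if it has a sweep cut as in the theorem. Take $\eta\le\delta/4$. By symmetry, it suffices to derive a contradiction from the existence of more than $\delta n/4$ successful seeds in $Q_-$.

**Averaging over seeds.** Let $S$ be the set of regular successful seeds in $Q_-$, so that $|S|\ge\delta n/8$. Put $u=U_S$. Let $B$ be the set of regular points in the ball of $\mathcal C\cap Q_+$, and let $B'$ be the set of regular points in the ball of $\mathcal C'\cap Q_-$.

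Degrees on $B$ are smaller than degrees on $B'$. So with either kind of sweep cut, $u_v(x)>u_v(y)$ for all $v\in S$, $x\in B$ and $y\in B'$. Summing over $v$ gives
$$t:=\min_Bu>\max_{B'}u. \tag{9}$$

The operator $\kappa(\mathbf L+\kappa\mathbf D)^{-1}\mathbf D$ is self-adjoint and positive in the degree-weighted inner product, and it fixes constants. Hence $\sum_SD_xu(x)\ge\mathrm{vol}(S)^2/\mathrm{vol}(\mathbf X)$. Since degrees on $S$ are of order $k$,
$$\frac1{|S|}\sum_{x\in S}u(x)\ge c_1>0. \tag{10}$$

We now consider three ranges of $\kappa$.

**Case 1: $a:=\kappa/h^2\le a_0$, where $a_0$ is a small constant.** Let $g=(u-t)_+$. By (3),
$$\mathcal E(g)\le\mathcal E(g,u)\le\kappa\sum_SD_xg(x).$$
Since $g$ vanishes on $B'$, Lemma 2 gives
$$\bar{\mathcal E}_h(g)\le\frac{Ca}n\sum_{Q_-[\mathbf X]}g\le Ca\,\bar{\mathcal E}_h(g)^{1/2}.$$
Thus $\bar{\mathcal E}_h(g)^{1/2}\le Ca$, and the mean of $g$ over $S$ is at most $Ca$. By (10), we can fix $a_0$ so that $t\ge c_1/2$.

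Where $u\ge t$ we have $\mathbf Lg\le\mathbf Lu$, and elsewhere $\mathbf Lg\le0$. Outside $S$ we have $\mathbf Lu=-\kappa\mathbf Du$. The function $\chi\ge0$ vanishes on $S$ and equals one on $B$, so
$$\kappa t\,\mathrm{vol}(B)\le-\langle\chi,\mathbf Lg\rangle\le\mathcal E(g)^{1/2}\mathcal E(\chi)^{1/2}.$$
Dividing by $n^2h^{d+2}$ gives $at\le Ca\sqrt\eta$. For small $\eta$ this contradicts $t\ge c_1/2$.

**Case 2: $\kappa>a_0h^2$ and $\Lambda\le h^{-2}$.** Here $\Gamma\ge\sqrt{a_0}/2$ for large $n$. Let $\varphi=\log u$.

If $\Lambda\le1$, then $\kappa\le2\Lambda$, and Lemma 1(a) gives $\bar{\mathcal E}_h(\varphi)\le C\Gamma^2$. If $\Lambda>1$, the same lemma gives
$$|\nabla_e\varphi|\le\frac{|e|^2}{h^2}+\log(2+\kappa)+\log(1+b_e)\le\Lambda\frac{|e|^2}{\sigma^2}+2\Lambda+\sqrt{b_e}.$$
Hence $\bar{\mathcal E}_\sigma(\varphi)\le C\Lambda^2/\sigma^2=C\Gamma^2$. In either case, Lemma 2 gives
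$$\min_b\frac1n\sum_{Q_-[\mathbf X]}|\varphi-b|\le C\Gamma.$$
By (10) and $u\le1$, we have $u\ge c_1/2$ on at least $cn$ points of $Q_-$. By (9), $u<t$ on at least $cn$ points of $Q_-$. Therefore
$$t\ge ce^{-C\Gamma}. \tag{11}$$

For the opposite bound, let $\psi(x)$ be $c_2\Gamma$ times the first coordinate of $x$, where $c_2\le1$. Then $|\nabla_e\psi|\le c_2\Gamma|e|\le|e|^2/(2h^2)+\Lambda/2$. Using (4) on a grid of cubes of diameter $h$,
$$\sum_y\frac{w_{xy}}{D_y}\big(\cosh(\psi(x)-\psi(y))-1\big)\le Cc_2^2\Lambda e^{\Lambda/2}\le Cc_2^2\kappa.$$
For small $c_2$, Lemma 1(b) applies. Restricting its sum to $B$ gives $t\le Ce^{-c_2\Gamma(R-1)}$. Since $\Gamma$ is bounded below, this contradicts (11) for large $R$.

**Case 3: $\Lambda>h^{-2}$.** Now $1-\alpha<e^{-1/h^2}$. Evaluate the term $j=1$ of the series (3) at a point of $B'$. By (9), for large $n$,
$$t\ge c\,\alpha(1-\alpha)h^{-d}e^{-d/h^2}\ge(1-\alpha)e^{-d/h^2}.$$

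Let $J=d+1$. The terms $j>J$ of the series sum to at most $(1-\alpha)e^{-J/h^2}$, and the term $j=0$ vanishes on $B$. A walk from $B$ to $S$ in $j\le J$ steps makes a step of length at least $R/J$. Since the degree measure is stationary,
$$\sum_{x\in B}D_x\mathbf W^j1_S(x)\le jn^2e^{-R^2/(Jh)^2}.$$
Averaging (3) over $B$ with degree weights, we obtain
$$t\le(1-\alpha)\big(e^{-J/h^2}+Ch^{-d}e^{-R^2/(Jh)^2}\big).$$
For $R^2\ge J^3$ and large $n$, this contradicts the lower bound. ∎

### A.7. Proof of Corollary 1

Sufficiency is part of Theorem 3. If $nh^d\not\to0$, there is a subsequence along which either the hypotheses of Theorem 5 hold, or $h\ge h_0>0$. In the first case, apply Theorem 5 along the subsequence with $\delta<c(d)/2$.

In the second case, take a smooth density supported in a ball of diameter $h_0/2$, with a spherical shell $\mathcal C$ surrounding a ball $\mathcal C'$. For $x\ne v$, equation (1) reads
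$$p_v(x)=(1-\alpha)\sum_yu_v(y)e^{-\|x-y\|^2/h^2}.$$
The right side is concave in $x$ on the supporting ball, since each Gaussian is concave within distance $h/\sqrt2$ of its center. W.h.p. $\mathcal C'[\mathbf X]$ is nonempty and lies in the convex hull of $\mathcal C[\mathbf X]\setminus\{v\}$ for every $v\in\mathcal C[\mathbf X]$. Every sweep cut containing $\mathcal C[\mathbf X]$ then contains $\mathcal C'[\mathbf X]$. ∎

## References

Agmon, S. *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations*. Princeton University Press, 1982.

Ambegaokar, V., Halperin, B. I., and Langer, J. S. Hopping conductivity in disordered systems. *Physical Review B*, 4:2612–2620, 1971.

Andersen, R., Chung, F., and Lang, K. Local graph partitioning using PageRank vectors. In *FOCS*, 2006.

Andres, S. and Prévost, A. First passage percolation with long-range correlations and applications to random Schrödinger operators. arXiv:2112.12096, 2021.

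Anonymous. Local spectral clustering of density upper level sets. Manuscript submitted to ICML.

Chaudhuri, K. and Dasgupta, S. Rates of convergence for the cluster tree. In *NIPS*, 2010.

David, G., Gloria, A., and Mayboroda, S. The landscape function on $\mathbb R^d$. arXiv:2307.11182, 2023.

Faggionato, A. Mott's law for the v.r.h. random resistor network and for Mott's random walk. arXiv:2301.06318, 2023.

García Trillos, N. and Slepčev, D. A variational approach to the consistency of spectral clustering. *Applied and Computational Harmonic Analysis*, 45, 2018.

Gouéré, J.-B. and Théret, M. Positivity of the time constant in a continuous model of first passage percolation. *Electronic Journal of Probability*, 22, 2017.

Green, A., Balakrishnan, S., and Tibshirani, R. J. Statistical guarantees for local spectral clustering on random neighborhood graphs. *JMLR*, 22, 2021. arXiv:1911.09714.

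Hartigan, J. A. Consistency of single linkage for high-density clusters. *JASA*, 76:388–394, 1981.

Hashemian, S. Topological equivalence of spectral and density cluster hierarchies. arXiv:2610.31909, 2026.

Hofmeyr, D. P. Connecting spectral clustering to maximum margins and level sets. arXiv:1812.06397, 2018.

Kesten, H. Aspects of first passage percolation. In *Lecture Notes in Mathematics* 1180. Springer, 1986.

Moser, J. On Harnack's theorem for elliptic differential equations. *Communications on Pure and Applied Mathematics*, 14, 1961.

Pelletier, B. and Pudlo, P. Operator norm convergence of spectral clustering on level sets. *JMLR*, 12, 2011.

Penrose, M. D. Single linkage clustering and continuum percolation. *Journal of Multivariate Analysis*, 53, 1995.

Penrose, M. D. *Random Geometric Graphs*. Oxford University Press, 2003.

Penrose, M. D. and Pisztora, A. Large deviations for discrete and continuous percolation. *Advances in Applied Probability*, 28:29–52, 1996.

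von Luxburg, U., Belkin, M., and Bousquet, O. Consistency of spectral clustering. *Annals of Statistics*, 36:555–586, 2008.

Zhu, Z. A., Lattanzi, S., and Mirrokni, V. S. A local algorithm for finding well-connected clusters. In *ICML*, 2013.
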